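Claude

*Autonomous unpublished manuscript*

*Research article*

# Optimal estimation in varying coefficient autoregressions with an i.i.d. exogenous threshold variable and arbitrarily correlated errors

**Abstract:** In a varying coefficient autoregression, serially correlated errors make the lagged responses endogenous, and existing methods then rely on a model for the errors. We show that no such model is needed when the threshold variables are i.i.d., have a density bounded above and below, and are independent of the errors. The errors need only be nondegenerate and have bounded moments of some order above four. They may be nonstationary, strongly dependent or deterministic. Suppose that the coefficients have known Hölder smoothness $d$ and are not all constant, and that the characteristic polynomials share no root on or outside the unit circle. We construct a single estimator whose squared $L_2$ error is of order $n^{-2d/(2d+1)}$, $(n\log n)^{-2d/(2d+1)}$ or $n^{-2d/(\kappa d+1)}$, according as the unknown Kesten index $\kappa$ of the recursion is above, equal to or below 2. Explosive recursions are included, with $\kappa=0$. For Gaussian errors with covariance eigenvalues bounded above and below, and a nonzero Lyapunov exponent, these rates are locally minimax even if the covariance is known. Constant coefficient vectors are not identified.

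**Keywords:** varying coefficient models; correlated errors; B-spline estimation; identification; Kesten index; minimax rate

**Mathematics Subject Classification:** 62G08, 62M10, 62C20, 60H25

## 1. Introduction

Varying coefficient models allow the dynamics of a time series to change with an observed variable, while only univariate functions have to be estimated. Chen and Tsay [1] introduced the autoregressive version, and Cai et al. [2] developed local linear estimation. Huang and Shen [3] and Lai et al. [4] studied spline estimators. For coefficients of smoothness $d$, the benchmark for the squared error in this literature is $n^{-2d/(2d+1)}$.

This paper concerns the model

$$Y_t=X_t^\top\beta(U_t)+\epsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p})^\top,\qquad t=1,\dots,n,\tag{1.1}$$

where $\beta=(\beta_1,\dots,\beta_p)^\top$ is unknown and the threshold variable $U_t$ is exogenous. We observe $X_1$ and the pairs $(Y_t,U_t)$.

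Montoril et al. [5] and Liu and Yin [6] extended spline estimation to correlated errors by generalized least squares. An aim of [6] was to avoid any particular form for the error covariance matrix $V$. Its theory, however, needs $V$ or a consistent estimator of it, and assumes $\mathbb E(\epsilon_t\mid X_t,U_t)=0$. This equation generally fails when lagged responses are combined with correlated errors, as they are in both simulation designs of [6]. Lei et al. [7] handled such endogeneity for ARMA errors by a Whittle likelihood. Dieball et al. [8] recently used lagged instruments to recover a nonlinear drift under Ornstein–Uhlenbeck noise. Our first question is whether $\beta$ can be recovered with no model for the errors.

Our second question is whether the benchmark rate is the right one. The theory in [6] requires stationarity, mixing and more than four moments of $X_t$. But (1.1) is a random coefficient recursion, and its solution can have a power tail even under Gaussian errors [9, 10]. The tail index $\kappa$ is determined by the unknown $\beta$. Large regressors are known to accelerate estimation in linear autoregressions with infinite variance [11], in functional coefficient models with unit roots [12–14], and in parametric stochastic unit root models [15]. Sattar et al. [16] treated parametric bilinear systems with white noise up to the boundary of mean square stability. We know of no optimal rate for (1.1) beyond that boundary, even for independent errors.

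We answer both questions for i.i.d. threshold variables that are independent of the errors, under the conditions in Section 3. Variation of $\beta$ separates the dynamics from any nondegenerate error sequence with slightly more than four bounded moments. The exponent of the attainable rate is $2d/(1+d\min(\kappa,2))$, with a logarithmic gain at $\kappa=2$. A lower bound of the same order holds for Gaussian errors with known covariance. The main technical step is to count the large values of $X_t$, to exact order and in every direction, when the errors have no stationarity or renewal structure.

Several ingredients have precedents. Centred random inputs were used against arbitrary noise by Goldenshluger and Polyak [17], and our instruments resemble those of Lewbel [18]. Lemma 4 adapts the symmetrization of Grincevičius used in [10]. Lemma 1(c) is a form of quasi-multiplicativity [19]. The rate $n^{-2d}$ obtained at $\kappa=0$ is the known rate for noiseless interpolation at random points [20, 21].

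Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Estimation method

Let $d>0$ be the known smoothness and $r=\lceil d\rceil$. We build two estimators and let the data choose between them. An inverse that does not exist is replaced by zero.

**The spline estimator.** Let $\mathcal S_K$ be the span of the B-splines of order $r$ on $K$ equal subintervals of $[0,1]$. For a set of times $J$ and $z\ge1$, put

$$w_t(z)=\frac1{1+|X_t|^2/z^2},\qquad S_J(z)=\frac1{|J|}\sum_{t\in J}w_t(z)X_tX_t^\top .$$

Given a pilot function $b$, form the vectors $w_t(z)X_t\{Y_t-X_t^\top b(U_t)\}$, $t\in J$. Let $\bar m$ be their average and $\hat m\in\mathcal S_K^p$ their coordinatewise least squares fit on $U_t$. Define

$$\mathcal T(J,z,K,b)=S_J(z)^{-1}(\hat m-\bar m).\tag{2.1}$$

Subtracting $\bar m$ removes the endogeneity bias, but it also removes the mean of $\beta-b$. Step 2 below recovers that mean.

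Let $J_1,J_2,J_3$ be the consecutive thirds of the sample, with the last $p$ times deleted from $J_2$. Write $[x]_2$ for the largest power of two not exceeding $x$, and set

$$K_0=[n^{1/(2d+1)}]_2,\qquad z_n=K_0^d,\qquad \hat K_S=\Big[\max\Big\{n,\sum_{t=1}^n\min(|X_t|,z_n)^2\Big\}^{1/(2d+1)}\Big]_2 .$$

**Step 1.** Compute $\hat g=\mathcal T(J_1,1,K_0,0)$.

**Step 2.** Let $\bar g$ be the average of $\hat g(U_t)$ over $J_2$, and let $\zeta_t=w_t(1)X_t^\top\{\hat g(U_t)-\bar g\}$. Solve for $\hat\alpha\in\mathbb R^p$ in

$$\sum_{t\in J_2}\zeta_t\big[Y_{t+k}-X_{t+k}^\top\{\hat g(U_{t+k})+\hat\alpha\}\big]=0,\qquad k=1,\dots,p.\tag{2.2}$$

**Step 3.** With $b=\hat g+\hat\alpha$, set $\hat\beta^S=b+\mathcal T(J_3,z_n,\hat K_S,b)$.

**The large-value estimator.** For a level $y\ge1$, define

$$(\tilde X_t,\tilde Y_t)=\frac{1\{|X_t|>y\}}{|X_t|}(X_t,Y_t),\qquad H(y)=\sum_{t=1}^n\tilde X_t\tilde X_t^\top .$$

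Let $\hat K_L$ be the largest power of two $K$ with $\lambda_{\min}(H(K^d))\ge K$, or zero if there is none. If $\hat K_L>0$, take $K=\hat K_L$ and $y=K^d$. For a dyadic interval $I\subset[0,1]$ with $|I|\ge1/K$, put

$$\phi_I(u)=\frac{1_I(u)}{\sqrt r}\Big(\Big(\frac{u-\inf I}{|I|}\Big)^k\Big)_{0\le k<r},\qquad Z_{I,t}=\tilde X_t\otimes\phi_I(U_t),\qquad G_I=\sum_{t=1}^nZ_{I,t}Z_{I,t}^\top .$$

Call $I$ *admissible* if $\lambda_{\min}(G_I)\ge1$. At each $u$, take the shortest admissible $I$ containing $u$. Minimize $\sum_{t:U_t\in I}\{\tilde Y_t-\tilde X_t^\top b(U_t)\}^2$ over vectors $b$ of polynomials of degree less than $r$, and let $\hat\beta^L(u)$ be the value of the minimizer at $u$. If there is no such interval, set $\hat\beta^L(u)=0$.

The final estimator is

$$\hat\beta=\hat\beta^L\ \text{ if }\hat K_L>\hat K_S,\qquad \hat\beta=\hat\beta^S\ \text{ otherwise.}\tag{2.3}$$

## 3. Asymptotic property

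Conditions (C1)–(C3) below describe the data, and (C4) and (C5) concern a fixed coefficient vector $\beta^0$. The law of $(X_1,\epsilon_1,\dots,\epsilon_n)$ may depend on $n$. The errors need not be centred, and no moment condition is placed on $X_t$.

Condition (C3) holds for stationary ergodic errors with $\mathbb E\,\mathbf E_1\mathbf E_1^\top$ positive definite. It holds for centred Gaussian errors whose covariance eigenvalues are bounded away from zero and infinity, since the entries of the matrix in (C3) then have variance $O(1/n)$. It also holds for deterministic periodic errors with at least $p$ nonzero discrete Fourier coefficients.

### 3.1. Assumptions

**(C1)** The $U_t$, $t\ge1$, are i.i.d. and independent of $(X_1,\epsilon_1,\dots,\epsilon_n)$. Their unknown law $F$ has a density on $[0,1]$ bounded away from zero and infinity.

**(C2)** $X_1=O_p(1)$, and $\sup_{n,t}\mathbb E|\epsilon_t|^{2\delta}<\infty$ for some $\delta>2$.

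**(C3)** With $\mathbf E_t=(\epsilon_{t+p-1},\dots,\epsilon_t)^\top$, for all fixed $0<a<b<1$,

$$1\Big/\lambda_{\min}\Big(\frac1n\sum_{an<t\le bn}\mathbf E_t\mathbf E_t^\top\Big)=O_p(1).$$

**(C4)** $\|\beta^0\|_{(d)}<\infty$, where

$$\|f\|_{(d)}=\max_{k<r}\|f^{(k)}\|_\infty+\sup_{u\ne u'}\frac{|f^{(r-1)}(u)-f^{(r-1)}(u')|}{|u-u'|^{d-r+1}} .$$

**(C5)** The vector $\beta^0$ is not constant. The polynomials $\lambda^p-\sum_j\beta_j^0(u)\lambda^{p-j}$, $u\in[0,1]$, have no common complex root with $|\lambda|\ge1$.

### 3.2. Theoretical result

Let $A(u)$ be the companion matrix with first row $\beta(u)^\top$ and ones on the subdiagonal. Write $A_t=A(U_t)$ and $\Pi_k=A_1\cdots A_k$. With $e_1$ the first unit vector, (1.1) reads $X_{t+1}=A_tX_t+e_1\epsilon_t$. For $\beta=\beta^0$, define the Lyapunov exponent $\gamma$ and the Kesten index $\kappa\in[0,\infty]$ by

$$\gamma=\lim_{k\to\infty}\frac{\mathbb E\log\|\Pi_k\|}k,\qquad \rho(s)=\lim_{k\to\infty}(\mathbb E\|\Pi_k\|^s)^{1/k},\qquad \kappa=\sup\{s>0:\rho(s)<1\},$$

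where $\sup\emptyset=0$. The recursion is *stable* if $\gamma<0$, which is equivalent to $\kappa>0$. In that case the root condition in (C5) is automatic, because a common root $\lambda$ gives a common eigenvector and hence $\|\Pi_k\|\ge|\lambda|^k$. Put

$$K_n=\begin{cases}n^{1/(2d+1)},&\kappa>2,\\ (n\log n)^{1/(2d+1)},&\kappa=2,\\ n^{1/(\kappa d+1)},&0\le\kappa<2.\end{cases}$$

Fix $0<\nu<d/(2d+1)$ and let

$$\mathcal N_n=\{\beta:\ \|\beta-\beta^0\|_{(d)}\le1,\ \|\beta-\beta^0\|_\infty\le n^{-\nu}\}.$$

**Theorem 3.1:** Assume (C1)–(C5). If $\beta=\beta^0$, the estimator (2.3) satisfies

$$\|\hat\beta_j-\beta_j\|_2^2=O_p(K_n^{-2d}),\qquad 1\le j\le p.$$

If $\gamma\ne0$, this bound holds uniformly over $\beta\in\mathcal N_n$.

**Theorem 3.2:** Assume (C1), (C4) and (C5). Let $X_1$ be fixed and $(\epsilon_1,\dots,\epsilon_n)^\top\sim N(0,V)$, with the eigenvalues of $V$ bounded away from zero and infinity. There is $c>0$ such that, for each $j$,

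$$\liminf_{n\to\infty}\ \inf_{\tilde\beta_j}\ \sup_{\beta\in\mathcal N_n}\mathbb P_\beta\big(\|\tilde\beta_j-\beta_j\|_2^2\ge cK_n^{-2d}\big)\ge\frac18 .$$

The infimum is over all estimators, which may use $V$, $F$ and $\beta^0$.

**Remark 1.** Nonconstancy cannot be dropped. Let the $Y_t$ be i.i.d. $N(0,1)$ and independent of the $U_t$. For every $\alpha\in\mathbb R^p$, these data satisfy (1.1) and (C1)–(C3) with $\beta\equiv\alpha$ and $\epsilon_t=Y_t-X_t^\top\alpha$. In contrast, the one estimator (2.3) is consistent for every stable nonconstant $\beta^0$ satisfying (C4). A single varying coordinate suffices to recover all coordinates, including the constant ones.

**Remark 2.** In the setting of Theorem 3.2 with $\gamma\ne0$, the local minimax rate is $K_n^{-2d}$, and knowledge of $V$ does not improve it. If $d(2-\kappa)>1$, the squared error for the whole function is $o_p(1/n)$, although the errors are Gaussian and the process may be stationary.

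### 3.3. Computational aspects

The estimator uses linear least squares fits, one $p\times p$ linear system and eigenvalues of matrices of dimension at most $pr$. It needs no nonlinear optimization and no estimate of $V$ or $\kappa$. Its only inputs besides the data are $p$ and $d$.

## 4. Examples

**Example 4.1.** Let $\beta_1(u)=a_1\sin(\pi u)$ and $\beta_2(u)=a_2\cos(\pi u)$ with $a_2\ne0$, and let $U_t$ be uniform on the shifted interval $[-1/2,1/2]$. There is no common root. The recursion without errors satisfies

$$\mathbb EY_t^2=\tfrac12a_1^2\,\mathbb EY_{t-1}^2+\tfrac12a_2^2\,\mathbb EY_{t-2}^2 .$$

Hence $\kappa>2$ if $a_1^2+a_2^2<2$, and $\kappa<2$ if $a_1^2+a_2^2>2$. The first simulation design of [6] has $(a_1,a_2)=(0.9,0.85)$. There, Theorem 3.1 gives the rate $n^{-2d/(2d+1)}$ for all errors satisfying (C1)–(C3).

**Example 4.2.** Let $p=1$, $\beta^0(u)=au$ with $a>0$, and let $U_t$ be uniform on $[0,1]$. Then $\rho(s)=a^s/(1+s)$ and $\gamma=\log a-1$.

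**Table 1.** Rates in Example 4.2 for $d=2$.

| $a$ | $\kappa$ | Stable | Squared error |
|---|---|---|---|
| $a<\sqrt3$ | $>2$ | yes | $n^{-4/5}$ |
| $a=\sqrt3$ | $2$ | yes | $(n\log n)^{-4/5}$ |
| $a=2$ | $1$ | yes | $n^{-4/3}$ |
| $a\ge e$ | $0$ | no | $n^{-4}$ |

## 5. Conclusions

Under (C1)–(C5), a varying coefficient autoregression can be estimated without modelling its errors, at a rate governed by the Kesten index. Dependent threshold variables, self-exciting thresholds and common roots of modulus at least one are not covered. At the boundary $\gamma=0$, the upper bound is proved at $\beta^0$ only, so local minimaxity is not established there.

## Appendix

### A. Proof of the main results

**Notation:** $|\cdot|$ denotes Euclidean norm, length or cardinality, $\|\cdot\|$ the operator norm, and $\|\cdot\|_2$ the $L_2[0,1]$ norm. Let $\Pi_{j,k}=A_{j+1}\cdots A_k$, with empty products equal to the identity. Let $N(y)=\#\{t\le n:|X_t|>y\}$. Put

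$$\mathcal F_t=\sigma(X_1,\epsilon_1,\dots,\epsilon_n,U_1,\dots,U_t).$$

All the errors are $\mathcal F_0$-measurable, $X_t$ is $\mathcal F_{t-1}$-measurable, and $U_t$ is independent of $\mathcal F_{t-1}$.

Unless stated otherwise, $n$ is large and $\beta$ runs through an arbitrary sequence in $\mathcal N_n$, with $\beta=\beta^0$ if $\gamma=0$. Bounds along all such sequences give the stated uniformity. Replacing $X_1$ by $X_11\{|X_1|\le M\}$ changes the data with arbitrarily small probability, so we assume that $X_1$ is bounded.

Fix $\Lambda\ge2$ bounding all the $\|A(u)\|$, and let $D$ be an arbitrarily large fixed number. The constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They do not depend on $n$, on time indices, on levels $y$, on unit vectors $v$, or on $\beta\in\mathcal N_n$.

Set $\kappa_*=\kappa$ if $\kappa\le2$, and otherwise fix $\kappa_*\in(2,\min(\kappa,\delta))$. Let $\ell(y)$ equal $y^{2-\kappa}$, $1+\log y$ or $1$, according as $\kappa<2$, $\kappa=2$ or $\kappa>2$.

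Finally, put $g=\beta-\int\beta\,dF$ and $\bar A=\mathbb EA_1$, so that $A(u)=\bar A+e_1g(u)^\top$. For $\beta=\beta^0$, define

$$W=\{x:\ g(u)^\top\bar A^jx=0\text{ for all }u\text{ and }0\le j<p\},$$

and let $Q$ be the orthogonal projection onto $W^\perp$. By the Cayley–Hamilton theorem, $\bar AW\subset W$. Also $A(u)=\bar A$ on $W$, so $QA(u)=QA(u)Q$. Every eigenvalue of $\bar A$ on $W$ is a common root. Hence (C5) gives $Q\ne0$ and $\|\bar A^j(I-Q)\|\le C\theta^j$.

**Lemma 1.** (a) For any companion matrices $M_i$ of norm at most $\Lambda$, the matrix with columns $M_1\cdots M_ke_1$, $0\le k<p$, has an inverse of norm at most $C$. Thus $\max_{k<p}|x^\top M_1\cdots M_ke_1|\ge c|x|$ for all $x$.

(b) For $\beta=\beta^0$, $\ \|\Pi_k\|\le C\sum_{j=0}^k\theta^j\|Q\Pi_{j,k}\|$.

(c) For $\beta=\beta^0$ and all fixed matrices $M,M'$ of compatible sizes,

$$\sum_{k=1}^{2p}\mathbb P\big(\|M\Pi_kM'\|\ge c\|M\|\,\|QM'\|\big)\ge c .$$

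(d) For $\beta=\beta^0$, there is $c_0>0$ such that, for all $M\ne0$, $m\ge0$ and $y>0$,

$$\mathbb P\Big(\max_{j\le m+2p}\|M\Pi_j\|>c_0y\|M\|\Big)\ge c_0\,\mathbb P\Big(\max_{j\le m}\|Q\Pi_j\|>y\Big).$$

*Proof.* (a) The matrix is upper triangular, with unit diagonal and bounded entries.

(b) With $P=I-Q$, iterate the identity $P\Pi_{j-1,k}=\bar AP\Pi_{j,k}+PA_jQ\Pi_{j,k}$.

(c) By choosing singular vectors, it suffices to treat $M=v^\top$ and $M'=x$ with $|v|=1$. Expand $\Pi_k=\prod_i\{\bar A+e_1g(U_i)^\top\}$. Terms involving different sets of the $g(U_i)$ are orthogonal. Keeping those with one such factor gives

$$\sum_{k=1}^{2p}\mathbb E(v^\top\Pi_kx)^2\ge\sum_{i<p}(v^\top\bar A^ie_1)^2\sum_{j<p}\mathbb E\{g(U_1)^\top\bar A^jx\}^2\ge c|Qx|^2 .$$

The last step uses (a) and the fact that the sum over $j$ is a quadratic form with null space $W$. The entries of $\Pi_1,\dots,\Pi_{2p}$ span a finite-dimensional space of bounded random variables, on which the $L_2$ and $L_\infty$ norms are equivalent. The Paley–Zygmund inequality gives (c).

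(d) For $1\le k\le2p$, let $M_k'$ be the first of the products $\Pi_{k,k+j}$, $j\le m$, with $\|Q\Pi_{k,k+j}\|>y$, if one exists. It is independent of $\Pi_k$, and its law does not depend on $k$. Integrate (c) against this law and divide by $2p$. □

**Lemma 2.** Let $R=\sum_{j\ge0}\|\Pi_j\|$ and $m_n=\lceil(\log n)^C\rceil$, with $C$ large enough. For $1\le y\le n^D$:

(a) $\mathbb E\min(R,y)^\delta\le Cy^{\delta-\kappa_*}$.

(b) If $\kappa\le2$, then $\mathbb P(\max_{j\le m_n}|v^\top\Pi_j|>y)\ge cy^{-\kappa}$ for every unit vector $v$.

*Proof.* In Steps 1–4 we take $\beta=\beta^0$. Write $\Psi_k=Q\Pi_k=(QA_1)\cdots(QA_k)$ and $\rho_Q(s)=\lim_k(\mathbb E\|\Psi_k\|^s)^{1/k}$.

*Step 1: a stopping inequality.* By submultiplicativity, $\rho(s)=\inf_k(\mathbb E\|\Pi_k\|^s)^{1/k}$. Also $\rho(s)^{1/s}$ is nondecreasing. Hence $\{s:\rho(s)<1\}=(0,\kappa)$. If $0<\kappa<\infty$, the bound $\rho(\kappa)\le\Lambda^{\kappa-s}\rho(s)$ for $s<\kappa$ gives $\rho(\kappa)=1$.

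If $\gamma<0$, some $\mathbb E\log\|\Pi_k\|$ is negative, so $\mathbb E\|\Pi_k\|^s<1$ for small $s$ and $\kappa>0$. If $\gamma\ge0$, Jensen's inequality gives $\kappa=0$. Clearly $\rho_Q\le\rho$, and by Lemma 1(b), $\rho_Q(s)<1$ implies $\rho(s)<1$.

We claim that, if $\rho(s)\ge1$, every stopping time $\tau$ with $1\le\tau\le m$ satisfies

$$\mathbb E\|\Psi_\tau\|^s\ge1.\tag{A.1}$$

Suppose that the expectation is at most $\theta<1$. Repeating the stopping rule gives i.i.d. blocks ending at times $\tau_i$, with $\mathbb E\|\Psi_{\tau_i}\|^s\le\theta^i$. Since $\|\Psi_k\|^s\le\Lambda^{ms}\sum_{i>k/m-1}\|\Psi_{\tau_i}\|^s$, we get $\rho_Q(s)<1$, a contradiction.

*Step 2: $0<\kappa\le2$.* For $y\ge2$, let $T$ be the first $j$ with $\|\Psi_j\|>y$. Applying (A.1) to $\min(T,m)$ gives

$$1\le(\Lambda y)^\kappa\,\mathbb P(T\le m)+y^{\kappa/2}\,\mathbb E\|\Psi_m\|^{\kappa/2}.$$

The last term is at most $1/2$ for $m=\lceil C\log y\rceil$. Lemma 1(d) then yields

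$$\mathbb P\Big(\max_{j\le C\log y}|v^\top\Pi_j|>y\Big)\ge cy^{-\kappa},\qquad y\ge2.\tag{A.2}$$

Let $a_k=\mathbb E\|\Psi_k\|^\kappa$. Since $\rho_Q(\kappa)=1$, we have $a_k\ge1$. Lemma 1(c) gives $ca_ia_j\le\sum_{k=1}^{2p}a_{i+k+j}\le Ca_{i+j}$. Thus $a_{lk}\ge(ca_k)^l$, and letting $l\to\infty$ shows that $a_k\le C$.

On $\{T=j\}$ with $j\le m$, factor $\Psi_{m+k}=\Psi_j\Pi_{j,j+k}\Pi_{j+k,m+k}$ and use Lemma 1(c) again:

$$C\ge\sum_{k=1}^{2p}a_{m+k}\ge cy^\kappa\sum_{j\le m}\mathbb P(T=j)\,a_{m-j}\ge cy^\kappa\,\mathbb P(T\le m).$$

Let $m\to\infty$. By Lemma 1(b),

$$G(y):=\mathbb P\Big(\sup_k\|\Pi_k\|>y\Big)\le\sum_{j\ge0}\mathbb P\Big(\sup_k\|\Psi_k\|>c\theta^{-j/2}y\Big)\le Cy^{-\kappa}.\tag{A.3}$$

*Step 3: $\gamma>0$.* For bounded i.i.d. matrices, $k^{-1}$ times the log norm of the product of the first $k$, in either order, converges almost surely to their Lyapunov exponent [23]. Let $\gamma_Q$ be the exponent of the $QA_t$. By Lemma 1(b) and time reversal, $\|\Pi_k\|$ is stochastically dominated by $C\max_{i\le k}\|QA_i\cdots A_1\|$. Hence $\gamma\le\max(\gamma_Q,0)$, and so $\gamma_Q>0$. Lemma 1(d) now gives (A.2) with $\kappa=0$.

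*Step 4: $\gamma=0$.* We first show that the $\Psi_k$ are not uniformly bounded. The map $q\mapsto\mathbb E\,q(QA_1\,\cdot)$ preserves the cone of nonnegative quadratic forms on $W^\perp$. By the Perron–Frobenius theorem for cones, it has an eigenvector $q\ne0$ in this cone, with eigenvalue $\lambda\ge0$. For nonzero $x\in W^\perp$, Lemma 1(c) gives $\sum_{k=1}^{2p}\lambda^kq(x)>0$, so $q$ is positive definite.

Suppose that $\lambda\le1$. Take $x\in W^\perp$ with $q(x)=1$, and put $x_k=QA_k\cdots A_1x$. Then $\mathbb E\sqrt{q(x_p)}\le1$. Equality would force $\lambda=1$ and $q(x_p)=1$ almost surely. By the martingale property, $q(x_k)=1$ would then hold for all $k\le p$.

Now $Qe_1\ne0$ by Lemma 1(a), so the equation $q(Q\bar Ax+sQe_1)=1$ has at most two solutions $s$. The continuous centred function $g(u)^\top x$ would therefore vanish. By induction $g^\top\bar A^jx\equiv0$ for all $j<p$, so $x\in W$, which is impossible. Compactness now gives $\mathbb E\sqrt{q(x_p)}\le\theta\sqrt{q(x)}$ on $W^\perp$. This implies $\rho_Q(1)<1$, contradicting Step 1. Hence $\lambda>1$, and $\sup_k\|\Psi_k\|$ exceeds any given bound with positive probability.

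Let $\tau_L$ be the first $j$ with $\|\Psi_j\|\notin[e^{-L},e^L]$. It is almost surely finite by Lemma 1(d). Fix $L_0$ with $\Lambda^{1/L_0}\le2$ and $c_0^5e^{L_0}\ge1$. Suppose that $L\ge L_0$, $m\ge2p$ and $\mathbb P(\tau_L>m)\le1/10$. Then (A.1), with $s=1/L$ and $\tau=\min(\tau_L,m)$, gives

$$1\le e^{-1}+e/10+2e\,\mathbb P\Big(\max_{j\le m}\|\Psi_j\|>e^L\Big).$$

The last probability is thus at least $1/20$. Apply Lemma 1(d) five times in succession. From any time before $\tau_{2L}$, the norm is multiplied by more than $e^{4L}$ within $10m$ steps, with conditional probability at least $(c_0/20)^5$. Hence $\mathbb P(\tau_{2L}>C_1m)\le1/10$, where $C_1$ does not depend on $L$ or $m$.

By induction on $i$, the level $\exp(2^iL_0)$ is exceeded within $CC_1^i$ steps with probability at least $1/20$. With Lemma 1(d), this proves (b) for $\gamma=0$.

*Step 5: $\beta\in\mathcal N_n$ and $\gamma\ne0$.* The products of length $j$ for $\beta$ and $\beta^0$ differ by at most $j\Lambda^jn^{-\nu}$. This is at most 1 for $j\le c_1\log n$. Hence (A.2) holds for $\beta$ when $2\le y\le n^{c_2}$, for a small $c_2>0$. Applying it a bounded number of times, at successive hitting times, proves (b).

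For fixed $s\in(0,\kappa)$, the inequality $\mathbb E\|\Pi_k\|^s<1$ holds at $\beta^0$ for some $k$ and persists nearby. Therefore

$$\mathbb E\|\Pi_j\|^s\le C\theta^j.\tag{A.4}$$

If $\kappa>2$, this gives $G(y)\le Cy^{-\kappa_*}$, where $G$ is now defined using $\beta$. If $0<\kappa\le2$, use (A.3) for $j\le c_1\log n$ and (A.4) for larger $j$. This gives $G(y)\le Cy^{-\kappa}+Cn^{-c}$, which is at most $Cy^{-\kappa}$ for $y\le n^{c_3}$. Stopping when the norm first exceeds $y_1$ shows that $G(\Lambda y_1y_2)\le G(y_1)G(y_2)$ for $y_1,y_2\ge1$. A bounded number of applications extends the bound to $y\le2n^D$.

*Step 6: proof of (a).* The claim is trivial for $\kappa=0$. Otherwise, let $T_l$ be the first $j$ with $\|\Pi_j\|\ge2^l$, so that $T_0=0$. On $\{T_l<\infty\}$,

$$\sum_{T_l\le j<T_{l+1}}\|\Pi_j\|\le\Lambda2^l\sum_{k\ge0}\min(1,\|\Pi_{T_l,T_l+k}\|).$$

By (A.4), the last sum has bounded conditional $L_\delta$ norm. With $l^*=\lceil\log_2y\rceil$, Minkowski's inequality gives

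$$\{\mathbb E\min(R,y)^\delta\}^{1/\delta}\le y\,\mathbb P(T_{l^*}<\infty)^{1/\delta}+C\sum_{l<l^*}2^l\,\mathbb P(T_l<\infty)^{1/\delta}\le Cy^{1-\kappa_*/\delta}.\qquad\square$$

**Lemma 3.** For $t\le n$ and $1\le y\le n^D$,

$$\mathbb E\big[(1+|\epsilon_t|^\delta)1\{|X_t|>y\}\big]\le Cy^{-\kappa_*},\qquad \mathbb E\big[(1+\epsilon_t^2)\min(|X_t|,y)^2\big]\le C\ell(y).$$

*Proof.* Let $R_t=\sum_{j<t}\|A_{t-1}\cdots A_{t-j}\|$, which is stochastically dominated by $R$. Condition on all the $U_s$ and iterate the recursion. By (C2) and Minkowski's inequality, the conditional $L_{2\delta}$ norm of $X_t$ is at most $CR_t$. By the Cauchy–Schwarz inequality, the conditional mean of $(1+|\epsilon_t|^\delta)\min(1,|X_t|/y)^\delta$ is at most $C\min(1,R_t/y)^\delta$. Lemma 2(a) gives the first bound. Integrating over the level gives the second. □

**Lemma 4.** Let $J$ contain the integers in $(an,bn]$, for fixed $0<a<b<1$, and put $N_J(v,y)=\#\{t\in J:|v^\top X_t|>y\}$. For every $\eta>0$ there are $c,C,y_0>0$ and events $\Omega_n\in\mathcal F_0$, of probability at least $1-\eta$, such that for every unit vector $v$,

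$$\mathbb P\big(\Omega_n\cap\{N_J(v,y)<cn\varpi\}\big)\le\frac{Cm_n}{n\varpi}.$$

This holds for $y=y_0$ with $\varpi=1$. If $\kappa\le2$, it also holds for $1\le y\le n^D$ with $\varpi=y^{-\kappa}$.

*Proof. Step 1: the response is sensitive to the threshold variable.* Let $J'$ be the middle third of $(an,bn]$. By (C2) and (C3), we may take

$$\Omega_n=\Big\{\lambda_{\min}\Big(\sum_{t\in J'}\mathbf E_t\mathbf E_t^\top\Big)\ge cn,\ \ \sum_{t\in J'}|\mathbf E_t|^4\le Cn\Big\}.$$

On $\Omega_n$, for every unit vector $x$, the Paley–Zygmund inequality gives at least $cn$ times $t\in J'$ with $|x^\top\mathbf E_t|\ge c$.

Let $U',U''\sim F$ be independent of each other and of everything else. Put $B=\beta(U')$ and $B'=\beta(U'')$. Since $\beta^0$ is not constant, $\mathbb P(|B'-B|\ge c)\ge c$. So there is $\sigma>0$ such that, on $\Omega_n$,

$$\sum_{t\in J'}\pi_t\ge cn,\qquad\text{where }\pi_t=\mathbb P\big(|(B'-B)^\top\mathbf E_t|\ge\sigma\mid\mathcal F_0\big).\tag{A.5}$$

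Let $\Delta_s=\{\beta(U_s)-B\}^\top X_s$, and define $\Delta_s'$ in the same way with $B'$. Stacking the equations $Y_s-B^\top X_s=\epsilon_s+\Delta_s$ gives

$$X_{t+p}-\sum_{j=1}^pB_jX_{t+p-j}=\mathbf E_t+(\Delta_{t+p-1},\dots,\Delta_t)^\top .$$

Multiply by $(B'-B)^\top$ and use $(B'-B)^\top X_s=\Delta_s-\Delta_s'$. This yields

$$|(B'-B)^\top\mathbf E_t|\le C\sum_{s=t}^{t+p}(|\Delta_s|+|\Delta_s'|).$$

By symmetry in $B$ and $B'$, there is $\sigma'>0$ such that, for every $i$,

$$\sum_{k=0}^p\mathbb P(|\Delta_{t+k}|\ge\sigma'\mid\mathcal F_i)\ge\pi_t/2.\tag{A.6}$$

*Step 2: amplification.* Put $m=m_n+p$. Let $T_t$ be the first $j\in\{0,\dots,m\}$ with

$$|v^\top A_{t-1}\cdots A_{t-j}e_1|>2y/\sigma',$$

and set $T_t=\infty$ if there is none. For $t>m$, the probability $q_j=\mathbb P(T_t=j)$ does not depend on $t$. We have $\sum_{j\le m}q_j\ge c\varpi$. This follows from Lemma 1(a) when $y=y_0$ is small, and from Lemmas 1(a) and 2(b) in the other case.

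Fix $j\le m$, let $s=t-j-1$, and take $i<s$. Exchange $U_s$ and $U'$. This preserves the conditional law given $\mathcal F_i$ and the event $\{T_t=j,|\Delta_s|\ge\sigma'\}$. On that event it changes $v^\top X_t$ by $-\Delta_s\,v^\top A_{t-1}\cdots A_{t-j}e_1$, whose modulus exceeds $2y$. One of the two values of $|v^\top X_t|$ must therefore exceed $y$. Since $\{T_t=j\}$ depends only on $U_{s+1},\dots,U_{t-1}$,

$$\mathbb P(|v^\top X_t|>y,\ T_t=j\mid\mathcal F_i)\ge\tfrac12q_j\,\mathbb P(|\Delta_{t-j-1}|\ge\sigma'\mid\mathcal F_i).$$

Let $\xi_t=(p+1)^{-1}\sum_{k=0}^p1\{|v^\top X_{t+k}|>y\}$ for $an<t\le bn-p$. Summing over $j$ and $k$ and using (A.6) gives

$$\mathbb E(\xi_t\mid\mathcal F_{t-m-2})\ge\mu_t:=\frac1{4(p+1)}\sum_{j\le m}q_j\pi_{t-j-1}.$$

For each $j\le m$, the times $t-j-1$ cover $J'$. Hence (A.5) gives $\sum_t\mu_t\ge cn\varpi$ on $\Omega_n$.

*Step 3: concentration.* Let $\xi_t'=\xi_t\mu_t/\mathbb E(\xi_t\mid\mathcal F_{t-m-2})$, with $0/0=0$. Then $0\le\xi_t'\le\xi_t\le1$, and $\mathbb E(\xi_t'\mid\mathcal F_{t-m-2})=\mu_t$ is $\mathcal F_0$-measurable. Given $\mathcal F_0$, the $\xi_t'$ are therefore uncorrelated at lags above $m+p$. Their sum has conditional variance at most $Cm\sum_t\mu_t$. Since $N_J(v,y)\ge\sum_t\xi_t'$, Chebyshev's inequality completes the proof. □

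**Lemma 5.** (a) If $\kappa<2$, then $K_n/\lambda_{\min}(H(K_n^d))=O_p(1)$.

(b) If $\kappa\ge2$, $J\in\{J_1,J_2,J_3\}$ and $z\in\{1,z_n\}$, then $\ell(z)/\lambda_{\min}(S_J(z))=O_p(1)$.

*Proof.* For $\kappa<2$ we have $nK_n^{-d\kappa}=K_n$. By Lemma 3, the matrices $H(K_n^d)/K_n$ in (a) and $S_J(z)/\ell(z)$ in (b) have traces $O_p(1)$. By a net argument, it suffices to find, for each $\eta>0$, a constant $c(\eta)>0$ with the following property. On any fixed finite set of unit vectors, the quadratic form is at least $c(\eta)$ with probability at least $1-2\eta-o(1)$.

If $0<\kappa<2$, $y=K_n^d$ and $J$ is the whole sample, then

$$v^\top H(y)v\ge M^{-2}\{N_J(v,y)-N(My)\},\qquad \mathbb EN(My)\le CM^{-\kappa}K_n .$$

Apply Lemma 4 and take $M=M(\eta)$ large.

If $\kappa\ge2$, the same argument applies to

$$|J|\,v^\top S_J(z)v\ge\frac{y_0^2}{1+M^2}\{N_J(v,y_0)-N(M)\}.$$

This proves (b) except when $\kappa=2$ and $z=z_n$. In that case,

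$$|J|\,v^\top S_J(z_n)v\ge\frac38\sum_{1\le2^l\le z_n}4^l\{N_J(v,2^l)-N(z_n)\}\ge cn\log z_n-O_p(n).$$

The last inequality holds on $\Omega_n$ outside an event of probability $O(m_nz_n^2/n)=o(1)$, by Lemmas 3 and 4.

It remains to treat $\kappa=0$, where $K_n=n$. We may restrict to the $\mathcal F_0$-measurable event $\max_t|\epsilon_t|\le n$. By Lemma 4, with probability at least $1-\eta-o(1)$, at least $cn$ times $t\le n/2$ have $|X_t|>n^{d+4}$.

Choose a norm $|\cdot|_*$ in which the mean matrix $\bar A$ of $\beta^0$ is a strict contraction on $W$. Call $t$ *regular* if $|X_t|>n^{d+2}$ and $|QX_t|>c_1|X_t|$. For small fixed $c_1>0$, a nonregular time with $|X_t|>n^{d+2}$ satisfies $|X_{t+1}|_*\le\theta|X_t|_*$.

Consider the nonnegative sequence $L_t=\log^+(|X_t|_*/n^{d+3})$, which starts at zero. It increases by at most $C$ at regular times and does not increase at other times. It decreases by at least $c$ at nonregular times with $|X_t|>n^{d+4}$. Hence at least $cn$ times $t\le n/2$ are regular.

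At a regular time and for $k\le2p$, the vector $X_{t+k}$ differs by $o(|X_t|)$, uniformly, from the product $A_{t+k-1}\cdots A_tX_t$ formed with $\beta^0$. Take $y=n^d$ and $\xi_t=\sum_{k=1}^{2p}(v^\top\tilde X_{t+k})^2$. Lemma 1(c) gives $\mathbb E(\xi_t\mid\mathcal F_{t-1})\ge c$ at regular times. The differences $\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t-1})$ are bounded and uncorrelated at lags above $2p$. Thus

$$2p\,v^\top H(n^d)v\ge\sum_{t\le n/2}\xi_t\ge cn-O_p(\sqrt n).\qquad\square$$

**Lemma 6.** (Tropp [24, Theorem 3.1]) Let $M_t$ be a finite adapted sequence of positive semidefinite $k\times k$ matrices with $\|M_t\|\le L$. For $\mu>0$,

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_tM_t\Big)\le\frac\mu2,\ \ \lambda_{\min}\Big(\sum_t\mathbb E(M_t\mid\mathcal F_{t-1})\Big)\ge\mu\Big)\le k\,(2/e)^{\mu/(2L)}.$$

**Lemma 7.** Let $\kappa\ge2$, $J\in\{J_1,J_3\}$ and $z\in\{1,z_n\}$. Let $K$ be deterministic with $K\log K=o(n)$. Let $b\in\mathcal S_K^p$ be $\mathcal F_{\min J-1}$-measurable, and suppose that $h=\beta-b$ satisfies $z\|h\|_2=O_p(1)$. Then

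$$\Big\|\mathcal T(J,z,K,b)-h+\int h\,dF\Big\|_2^2=O_p\Big(K^{-2d}+\frac K{n\ell(z)}\Big).$$

*Proof.* Let $\varphi$ be the vector of an $L_2(F)$-orthonormal basis of $\mathcal S_K$. Standard spline properties [22] give $|\varphi(u)|^2\le CK$, and a spline within $CK^{-d}$ of $\beta$ in the supremum norm. By Lemma 6, the empirical Gram matrix of $\varphi$ has smallest eigenvalue at least $1/2$ with probability tending to one. Since $b$ is a spline, the least squares operator $\mathcal P$ satisfies $\|\mathcal Ph-h\|_2=O_p(K^{-d})$.

Write $c_t=w_t(z)X_t\epsilon_t$, $S_t=w_t(z)X_tX_t^\top$ and $S=S_J(z)$. Bars denote averages over $J$. Put

$$\omega_t=(c_t-\bar c)+(S_t-S)h(U_t).$$

The vectors fitted in (2.1) equal $\bar c+Sh(U_t)+\omega_t$. As constants belong to $\mathcal S_K$,

$$\mathcal T=\mathcal Ph-\bar h+S^{-1}(\mathcal P\omega-\bar\omega).\tag{A.7}$$

Both $\|\mathcal P\omega\|_2$ and $|\bar\omega|$ are at most $C$ times the Frobenius norm of $|J|^{-1}\sum_{t\in J}\omega_t\varphi(U_t)^\top$.

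Let $a_t$ be $\mathcal F_{t-1}$-measurable scalars, and let $\psi$ be an $\mathcal F_{\min J-1}$-measurable vector function. With $\psi^\circ=\psi-\int\psi\,dF$,

$$\sum_{t\in J}(a_t-\bar a)\psi(U_t)=\sum_{t\in J}a_t\psi^\circ(U_t)-\bar a\sum_{t\in J}\psi^\circ(U_t).$$

Both sums on the right are martingale sums. The squared norm of the left side is therefore $\|\psi\|_2^2\,O_p(n\max_t\mathbb Ea_t^2)$.

Apply this first to the entries of $c_t$ with $\psi=\varphi$, where $\mathbb Ea_t^2\le C\ell(z)$ by Lemma 3. Then apply it to the entries of $S_t$ with $\psi=h_j\varphi$, where $\mathbb Ea_t^2\le Cz^2\ell(z)$ and $\|\psi\|_2^2\le CK\|h\|_2^2$. We obtain $\|\mathcal P\omega-\bar\omega\|_2^2=O_p(K\ell(z)/n)$.

Finally, $|\bar h-\int h\,dF|^2=O_p(1/(nz^2))$ and $\ell(z)\le z^2$. The claim follows from (A.7) and Lemma 5(b). □

**Proof of Theorem 3.1.**

*Step 1: the choice between the two estimators.* The event $\hat K_L\ge K$ implies $N(K^d)\ge K$. By Lemma 3, its probability is at most $CnK^{-1-d\kappa_*}$. Hence $\hat K_L=O_p(n^{1/(1+d\kappa_*)})$.

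Let $\kappa<2$. Lemma 5(a) and the monotonicity of $H(y)$ show that $\hat K_L/K_n$ and its reciprocal are $O_p(1)$. By Lemma 3,

$$\hat K_S^{2d+1}=O_p(nz_n^{2-\kappa})=o_p(nK_n^{d(2-\kappa)})=o_p(K_n^{2d+1}).$$

So $\hat\beta=\hat\beta^L$ with probability tending to one.

Let $\kappa\ge2$. Lemmas 3 and 5(b) show that $\hat K_S/K_n$ and its reciprocal are $O_p(1)$, while $\hat K_L=o_p(K_n)$. So $\hat\beta=\hat\beta^S$ with probability tending to one.

Each interval $[K_n/M,MK_n]$ contains a bounded number of powers of two. By a union bound, it suffices to analyze the relevant estimator with a deterministic $K$ of order $K_n$.

*Step 2: $\kappa<2$.* Put $y=K^d$, so that $ny^{-\kappa}\le CK$. By the definition of $\hat K_L$ and Lemma 3, it suffices to work, for fixed $M'$, on the event

$$\Omega=\{\lambda_{\min}(H(y))\ge K,\ N(y)\le M'K\}.$$

For a dyadic interval $I$ with $|I|\ge1/K$, put

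$$N_I=\sum_{t:U_t\in I}1\{|X_t|>y\},\qquad D_I=\sum_{t:U_t\in I}(1+\epsilon_t^2)1\{|X_t|>y\}.$$

The Taylor polynomial of $\beta$ has error at most $C|I|^d$ on $I$, and $1/y\le|I|^d$. Its residual sum of squares is therefore at most $C|I|^{2d}D_I$. If $I$ is admissible, least squares projection shows that the fit on $I$ has squared error at most $C|I|^{2d}D_I$ at every point of $I$.

The conditional means of the summands of $G_I$ add up to $H(y)\otimes\int\phi_I\phi_I^\top dF$. On $\Omega$, this matrix has smallest eigenvalue at least $cK|I|$. Lemma 6 gives

$$\mathbb P(\Omega\cap\{I\text{ is not admissible}\})\le Ce^{-cK|I|}.\tag{A.8}$$

Fix $u$, and let $I_l$ be the dyadic interval of length $2^l/K$ containing $u$. Let $B_l$ be the event that $\Omega$ occurs and $I_l$ is selected. If $l\ge1$, then $I_{l-1}$ is not admissible on $B_l$. Thus $\mathbb P(B_l)\le Ce^{-c2^l}$ for all $l\ge0$.

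Stop the count $N_{I_l}$ after the first $M'K$ times with $|X_t|>y$. The stopped count has compensator at most $C2^l$, and its martingale part has variance at most $C2^l$. Hence $\mathbb E(N_{I_l}^21_\Omega)\le C4^l$.

For $\lambda\ge1$ we have $1+\epsilon_t^2\le\lambda+\lambda^{1-\delta/2}(1+\epsilon_t^2)^{\delta/2}$. The Cauchy–Schwarz inequality, Lemma 3 and the independence of $U_t$ from $\mathcal F_{t-1}$ give

$$\mathbb E(D_{I_l}1_{B_l})\le C2^l\big(\lambda e^{-c2^l}+\lambda^{1-\delta/2}\big).$$

With $\lambda=e^{c2^l/2}$, this is at most $C2^le^{-c'2^l}$. Applying (A.8) also to $[0,1]$, we conclude that

$$\mathbb E\big[|\hat\beta^L(u)-\beta(u)|^21_\Omega\big]\le C\sum_{l\ge0}\Big(\frac{2^l}K\Big)^{2d}2^le^{-c'2^l}+Ce^{-cK}\le CK^{-2d}.$$

Integration over $u$ proves the theorem for $\kappa<2$.

*Step 3: $\kappa\ge2$.* Lemma 7 gives $\|\hat g-g\|_2=O_p(K_0^{-d})$. Put

$$\alpha=\int(\beta-\hat g)\,dF,\qquad f=\beta-\hat g-\alpha .$$

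Then $\int f\,dF=0$ and $\|f\|_2=O_p(K_0^{-d})$. Equation (2.2) becomes

$$\sum_{t\in J_2}\zeta_tX_{t+k}^\top(\hat\alpha-\alpha)=\sum_{t\in J_2}\zeta_t\epsilon_{t+k}+\sum_{t\in J_2}\zeta_tX_{t+k}^\top f(U_{t+k}),\qquad 1\le k\le p.\tag{A.9}$$

Condition on $\mathcal F_{\max J_1}$, which fixes $\hat g$ and all the errors. Let $s_t=1+\sum_{k=0}^p|\epsilon_{t+k}|$. Then $\sum_ts_t^2=O_p(n)$, and the recursion gives

$$w_t(1)|X_t|\,(|X_{t+k}|+|\epsilon_{t+k}|)\le Cs_t.\tag{A.10}$$

Define $\zeta_t^\circ$ as $\zeta_t$, with $\int\hat g\,dF$ in place of $\bar g$. These two centrings differ by $O_p(n^{-1/2})$. By (A.10), the replacement changes the coefficient matrix and the right side of (A.9) by $O_p(\sqrt n)$.

After the replacement, the sums on the right are martingale sums, for the filtrations $(\mathcal F_t)$ and $(\mathcal F_{t+k})$ respectively. By (A.10), both are $O_p(\sqrt n)$.

For the left side, $\mathbb E(X_{t+k}\mid\mathcal F_t)$ equals $\bar A^{k-1}e_1\,g(U_t)^\top X_t$ plus an $\mathcal F_{t-1}$-measurable vector. Therefore

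$$\mathbb E(\zeta_t^\circ X_{t+k}\mid\mathcal F_{t-1})=w_t(1)\,(X_t^\top\hat\Gamma X_t)\,\bar A^{k-1}e_1,\qquad\hat\Gamma=\int\hat g\,g^\top dF=\Gamma+o_p(1),$$

where $\Gamma=\operatorname{Var}\beta^0(U_1)\ne0$. The deviations from these conditional means are uncorrelated at lags above $p$, and by (A.10) they sum to $O_p(\sqrt n)$. Thus

$$\frac1{|J_2|}\sum_{t\in J_2}\zeta_tX_{t+k}=\operatorname{tr}\{\Gamma S_{J_2}(1)\}\,\bar A^{k-1}e_1+o_p(1).$$

The trace is bounded away from zero in probability by Lemma 5(b). Lemma 1(a) then gives $\hat\alpha-\alpha=O_p(n^{-1/2})$.

For the pilot $b=\hat g+\hat\alpha$, the function $h=\beta-b$ now satisfies $z_n\|h\|_2=O_p(1)$ and $\int h\,dF=O_p(n^{-1/2})$. Since $K\ge K_0$ and both are powers of two, $b\in\mathcal S_K^p$. By Lemma 7,

$$\|\hat\beta^S-\beta\|_2^2=O_p\Big(K^{-2d}+\frac K{n\ell(z_n)}+\frac1n\Big)=O_p(K_n^{-2d}),$$

because $K_n^{2d+1}$ is of the same order as $n\ell(z_n)$. □

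**Proof of Theorem 3.2.**

Fix $\sigma^2>0$ below all eigenvalues of $V$. Write $\epsilon_t=\epsilon_t'+\sigma Z_t$, where the $Z_t$ are i.i.d. standard normal and independent of $\epsilon'\sim N(0,V-\sigma^2I)$. Revealing $\epsilon'$ can only help the estimator, so we do so.

Let $K=\lceil MK_n\rceil$, with $M\ge1$ to be chosen. Let $\psi\ne0$ be a smooth function supported in $(0,1)$. For $\omega\in\{0,1\}^K$, let $\beta^\omega$ agree with $\beta^0$ except that

$$\beta_j^\omega(u)=\beta_j^0(u)+K^{-d}\sum_{k=1}^K\omega_k\psi(Ku-k+1).$$

If $\psi$ is scaled by a small enough constant, all the $\beta^\omega$ lie in $\mathcal N_n$.

Suppose that $\omega$ and $\omega'$ differ in one coordinate. Given $\epsilon'$, the earlier observations and $U_t$, the response $Y_t$ is normal with variance $\sigma^2$ under both laws. The means differ by $\Delta_t=X_t^\top(\beta^{\omega'}-\beta^\omega)(U_t)$. Put $L_t=\sum_{s\le t}\Delta_s^2/\sigma^2$.

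Let $\mathbb P^*$ be obtained from $\mathbb P_\omega$ by shifting each conditional mean by $\Delta_t1\{L_t\le1/4\}$. The Kullback–Leibler divergence between $\mathbb P_\omega$ and $\mathbb P^*$ is at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Moreover, $\mathbb P^*$ and $\mathbb P_{\omega'}$ agree on $\{L_n\le1/4\}$. Hence

$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\frac14+\mathbb P_\omega(L_n>1/4)\le\frac14+4\sum_{t=1}^n\mathbb E_\omega\min(\Delta_t^2/\sigma^2,1).$$

We have $|\Delta_t|\le K^{-d}|X_t|$, and $\Delta_t=0$ unless $U_t$ lies in one interval of length $1/K$. By Lemma 3, the last sum is at most

$$CnK^{-1-2d}\ell(K^d)\le C/M$$

for large $n$. When $\kappa=0$, this bound is simply $Cn/K$ and does not need Lemma 3, so $\gamma=0$ is covered as well. Choose $M$ so that the total variation distance is at most $1/2$.

By Assouad's lemma [25, Theorem 2.12], every estimator $\hat\omega$ then has expected Hamming error at least $K/4$ at some $\omega$. The Hamming error is at most $K$, so it is at least $K/8$ with probability at least $1/8$.

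Given $\tilde\beta_j$, let $\hat\omega$ minimize $\|\tilde\beta_j-\beta_j^{\hat\omega}\|_2$. On the event just described,

$$\|\tilde\beta_j-\beta_j^\omega\|_2^2\ge\frac14\|\beta_j^{\hat\omega}-\beta_j^\omega\|_2^2\ge\frac{\|\psi\|_2^2}{32}K^{-2d}\ge cK_n^{-2d}.\qquad\square$$

## References

1. R. Chen, R. S. Tsay, Functional-coefficient autoregressive models, *J. Am. Stat. Assoc.*, **88** (1993), 298–308.
2. Z. Cai, J. Fan, Q. Yao, Functional-coefficient regression models for nonlinear time series, *J. Am. Stat. Assoc.*, **95** (2000), 941–956.
3. J. Z. Huang, H. Shen, Functional coefficient regression models for non-linear time series: A polynomial spline approach, *Scand. J. Stat.*, **31** (2004), 515–534.
4. P. Lai, J. Meng, H. Lian, Polynomial spline approach for variable selection and estimation in varying coefficient models for time series data, *Stat. Probabil. Lett.*, **96** (2015), 21–27.
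5. M. H. Montoril, P. A. Morettin, C. Chiann, Spline estimation of functional coefficient regression models for time series with correlated errors, *Stat. Probabil. Lett.*, **92** (2014), 226–231.
6. Y. Liu, J. Yin, B-spline estimation in varying coefficient models with correlated errors, *AIMS Math.*, **7** (2022).
7. H. Lei, Y. Xia, X. Qin, Estimation of semivarying coefficient time series models with ARMA errors, *Ann. Stat.*, **44** (2016), 1618–1660.
8. C. Dieball, L. Rydin Gorjão, K. Lehnertz, D. Witthaut, Uncovering nonlinear dynamics hidden by correlated noise, 2026, arXiv:2611.41547.
9. H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.*, **131** (1973), 207–248.
10. C. M. Goldie, Implicit renewal theory and tails of solutions of random equations, *Ann. Appl. Probab.*, **1** (1991), 126–166.
11. E. J. Hannan, M. Kanter, Autoregressive processes with infinite variance, *J. Appl. Probab.*, **14** (1977), 411–415.
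12. T. Juhl, Functional-coefficient models under unit root behaviour, *Economet. J.*, **8** (2005), 197–213.
13. Z. Cai, Q. Li, J. Y. Park, Functional-coefficient models for nonstationary time series data, *J. Econometrics*, **148** (2009), 101–113.
14. P. C. B. Phillips, Y. Wang, When bias contributes to variance: True limit theory in functional coefficient cointegrating regression, Cowles Foundation Discussion Paper 2250, 2020.
15. O. Lieberman, P. C. B. Phillips, Norming rates and limit theory for some time-varying coefficient autoregressions, *J. Time Ser. Anal.*, **35** (2014), 592–623.
16. Y. Sattar, S. Oymak, N. Ozay, Finite sample identification of bilinear dynamical systems, 2022, arXiv:2208.13915.
17. A. V. Goldenshluger, B. T. Polyak, Estimation of regression parameters with arbitrary noise, *Math. Methods Stat.*, **2** (1993), 18–29.
18. A. Lewbel, Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models, *J. Bus. Econ. Stat.*, **30** (2012), 67–80.
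19. D. J. Feng, Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices, *Israel J. Math.*, **170** (2009), 355–394.
20. M. Kohler, A. Krzyżak, Optimal global rates of convergence for interpolation problems with random design, *Stat. Probabil. Lett.*, **83** (2013), 1871–1879.
21. D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, *IMA J. Numer. Anal.*, **44** (2024), 1346–1371.
22. C. de Boor, *A practical guide to splines*, New York: Springer-Verlag, 1978.
23. H. Furstenberg, H. Kesten, Products of random matrices, *Ann. Math. Stat.*, **31** (1960), 457–469.
24. J. A. Tropp, User-friendly tail bounds for matrix martingales, ACM Report 2011-01, California Institute of Technology, 2011.
25. A. B. Tsybakov, *Introduction to nonparametric estimation*, New York: Springer, 2009.
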